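# The Rate Cost of Semantic Security for Arbitrary Error Correcting Codes, with Discrete, Gaussian and Fading Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error correcting code (ECC) becomes a semantically secure wiretap code once enough of its message bits are given up. To reach leakage $\eta$ in total variation, universal hashing gives up the eavesdropper's smooth collision information plus $2\log(1/\eta)$ bits. We show that about $\log\log\mathcal N(\eta)$ bits suffice, where $\mathcal N(\eta)$ is the covering number of the eavesdropper's possible output distributions. The bound holds for every ECC and channel, uses no seed, and contains the hashing bound up to logarithmically many bits. Among bounds valid for all subcodes of the ECC it is optimal, up to logarithmically many bits and a factor in $\eta$ linear in the ECC's message length. The conversion is existential and depends on the code and the channel.

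We give three applications. For every discrete memoryless eavesdropper, we find in single-letter form the exact rate loss, in the worst case over codebooks, at every positive leakage exponent. For the AWGN wiretap channel with a per-codeword power constraint, we determine the best exponent of all wiretap codes within universal constant factors, at all positive rates more than one bit below the secrecy capacity. This exponent is exponential in the rate given up, whereas the hashing exponent is linear. Finally, for linear ECCs with a cosine constellation and a public seed, a polynomial-time preprocessor attains such exponential growth on AWGN and Rayleigh fast fading channels.

## I. Introduction

Physical layer security uses the noise on an eavesdropper's channel to hide a message from an adversary of unlimited computing power. A convenient design keeps an existing ECC and places a randomized preprocessor in front of it. The ECC carries $l$ bits, the secret message has $k$ bits, and the other $b=l-k$ bits are the price of security. This paper asks how low that price can be.

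### A. Background - Security Metrics

Semantic security [2] protects the message whatever its distribution. It can be measured by the largest total variation distance $\delta$ between the eavesdropper's observations under two messages, or by $\max_{P_M}I(M\wedge Z^n)$. We work with $\delta$, and Lemma 1 converts between the two. Our exact exponents refer to $\delta$.

### B. Background - The Hashing Bound

The main theorem of [1] gives a seeded hashing preprocessor which, for any ECC and channel, satisfies

$$\max_{P_M}I(M\wedge Z^n)\le \frac1{\ln 2}\,2^{(I_2^\epsilon-b)/2}+\epsilon k. \tag{1}$$

Here $I_2^\epsilon$ is the smooth collision information of the eavesdropper, which is at most her smooth max-information. An ECC of rate $R$ thereby yields secure rates below $R-\xi$, where $\xi$ bounds the max-information per symbol. If $b=nr$, the exponent in (1) is at most $r/2$.

### C. Related Work

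Bound (1) extends the analysis of Tyagi and Vardy [3] to arbitrary message distributions. Refined bounds for modular schemes are due to Hayashi [4], Hayashi and Matsumoto [5], and Wiese and Boche [6]. Yang, Schaefer and Poor [7] obtain seedless codes by partitioning an arbitrary ECC at random. The exact exponents of random codes are known [8], [9], and Regula and Cheng [10] determine the error of strongly 4-universal hashing within a constant factor. Outside degenerate cases, these methods give exponents of at most $r/2$ in total variation and $r$ in mutual information.

Random constructions are known to be suboptimal in neighboring problems. Hayashi [4] shows this for extraction without side information, and He, Pradhan and Winter [11] show it for soft covering, where a single codebook is chosen freely. Structured coset codes are studied in [12], [13]. Our task is to find many disjoint, indistinguishable subsets of a prescribed codebook.

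Several of our tools are borrowed. Counting output distributions goes back to Han and Verdú [14]. Erdős and Sárközy [15] used sunflowers to produce disjoint sets with equal sums, and we combine that idea with the spread lemma [16], [17]. We also use the covering estimates of [18], [19], Maurey's sampling argument [20], and the volume argument of Carl and Triebel [21]. Our local Gaussian expansion follows the moment matching of Ma, Wu and Yang [22], whose one-dimensional approximation rates have the same shape as our Gaussian exponent. Section VI combines a Fourier estimate of flatness factor type [13] with Gallager's fractional moments [23].

### D. Summary of Results

Theorem 1 replaces $I_2^\epsilon+2\log(1/\eta)$ by the *covering information* $J^\eta=\log(1+\log\mathcal N(\eta))$. Corollary 1 recovers (1) up to a factor $O(l^2)$. Theorem 2 shows that, on every channel, $J^\eta$ characterizes the cost for the worst subcode, up to logarithmic terms and a factor $O(l)$ in $\eta$. The applications are as follows.

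- *DMC* - Theorem 3 gives the exact worst-case rate loss for every discrete memoryless eavesdropper and every positive exponent.
- *AWGN* - Theorem 4 shows that every ECC attains an exponent of order $2^r\log(1+2^r/\gamma)$, where $\gamma$ is the eavesdropper's signal to noise ratio, once $r$ exceeds her capacity by more than one bit. With a capacity-achieving ECC, no wiretap code of the same rate does better by more than a universal factor.
- *Fading* - Theorem 5 gives a seeded polynomial-time preprocessor for linear ECCs with a cosine constellation. It needs no channel state information at the transmitter.

The preprocessor of Theorem 1 is not known to be efficient. Also, the conversion to mutual information can lose a factor of two in the exponent, so in that metric the bounds of [5], [6] can remain better at moderate $r$.

### E. Outline

Section II fixes definitions and Section III describes the scheme. Section IV contains the general bounds, and Sections V and VI apply them. The longer proofs are in the appendices.

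## II. Preliminaries

### A. Notation and Conventions

Logarithms are binary unless written $\ln$. The letters $c,c_0,c_1,\dots$ denote positive universal constants unless stated otherwise, and $c$ may change between occurrences. Total variation distance is half the $L^1$ distance.

Alice reaches Bob through a channel $T$ and Eve through a channel $E$, with capacities $C_T$ and $C_E$. A codebook $\mathcal C$ is a finite set of channel inputs. For $x\in\mathcal C$, let $\omega_x$ be the density of Eve's whole observation, including any channel states, with respect to a measure $\mu$. For a probability density $Q$, put $\|f\|_Q^2=\int f^2/Q\,d\mu$. By Cauchy–Schwarz, $\|f\|_1\le\|f\|_Q$.

### B. Wiretap Codes

If a code has $K=2^k$ messages and message $m$ gives Eve the density $P_m$, its **leakage** is

$$\delta=\max_{m,m'}\tfrac12\|P_m-P_{m'}\|_1 .$$

A public seed, if present, is independent of the message and is part of Eve's observation. A sequence of codes is **reliable** if its error probability tends to zero. Its rate is $R_s=\lim k/n$, and its **exponent** is $\liminf-\frac1n\log\delta$.

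**Lemma 1.** *For $K\ge2$, $\ \delta^2/(2\ln2)\le\max_{P_M}I(M\wedge Z^n)\le(k+1)\delta$.*

*Proof.* The first inequality is Pinsker's, applied to a uniform choice between the two farthest messages. For the second, let $\bar P$ be the average of all the $P_m$, so that $P_m\le K\bar P$. On $[0,K]$, convexity gives $u\log u\le(k+1)(u-1)^+$. Hence $I(M\wedge Z^n)\le\max_mD(P_m\|\bar P)\le(k+1)\delta$. ∎

### C. Collision Information and Covering Information

The quantity in (1) can be written as

$$I_2^\epsilon=\inf_{\mathcal T}\,2\log\int\Big(\frac1{|\mathcal C|}\sum_x\omega_x(z)^2\,\mathbf 1\{(x,z)\in\mathcal T\}\Big)^{1/2}\mu(dz),$$

where $\mathcal T$ ranges over sets of conditional probability at least $1-\epsilon$ given each $x$.

Let $\mathcal N(\eta)$ be the least number of sets of total variation diameter at most $\eta$ that cover the convex hull of $\{\omega_x:x\in\mathcal C\}$. The **$\eta$-covering information** is

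$$J^\eta(\mathcal C)=\log\big(1+\log\mathcal N(\eta)\big).$$

It does not increase on passing to a subcode.

For $0<\eta\le1$, call a subcode **$\eta$-independent** if $\|\sum_xa_x\omega_x\|_1\ge\eta\|a\|_1$ for every real vector $a$ supported on it. Let $d^\eta(\mathcal C)\ge1$ be the largest size of such a subcode.

### D. Three Known Facts

A nonempty family $\mathcal A$ of sets is **$\kappa$-spread** if each set $U$ is contained in at most $\kappa^{-|U|}|\mathcal A|$ of its members.

**Fact 1** ([16]; in this form [17]). *There is $c_0\ge1$ with the following property. Let $\mathcal A$ be a $\kappa$-spread family of sets of size at most $B$, where $B\ge2$. Keep each point independently with a common probability that is at least $c_0(\log B)/\kappa$. Then, with probability at least $1/2$, the kept points contain a member of $\mathcal A$.*

A set $\mathcal F\subset[0,1]^N$ **$\eta$-shatters** a set of coordinates if there are levels $t_x$ such that, for each choice of signs $s_x$, some $f\in\mathcal F$ has $s_x(f_x-t_x)\ge\eta$ on all those coordinates.

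**Fact 2** ([18]). *Let $N\ge2$, $d\ge1$ and $0<\eta\le1/2$. If $\mathcal F$ $\eta$-shatters no set of more than $d$ coordinates, it has a $4\eta$-net in the supremum norm of size at most $2^{cd\log^2(N/\eta)}$.*

**Fact 3** ([19, Corollary 1.2]). *Let $\operatorname{cov}(A,B)$ be the least number of translates of $B$ that cover $A$. For origin-symmetric convex bodies $A,B\subset\mathbb R^N$ with polars $A^\circ,B^\circ$, and $v=c\log(1+N)$,*

$$\log\operatorname{cov}(A,B)\le v\,\log\log(2+N)\,\log\operatorname{cov}(B^\circ,v^{-1}A^\circ).$$

## III. A Wiretap Coding Scheme

### A. Preprocessing and Decoding Layers

A **preprocessor** with $K$ messages consists of $K$ distributions on $\mathcal C$ with pairwise disjoint supports, called bins. It is **regular** if the distributions are uniform and the bins have equal size. Alice sends a codeword drawn from the distribution of her message. Bob runs the ECC decoder and reports the bin containing its output. His error probability is at most the maximal error probability of the ECC.

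### B. Choice of the Bins

We color each $B$-element subset of $\mathcal C$ by the cell of an $\eta$-cover in which its average output distribution lies. When $B$ is a little larger than $2\log\mathcal N(\eta)$, the most common color contains many sets that overlap only in a small common core. Deleting the core makes them disjoint and at most doubles the distances between their outputs. These sets are the bins.

### C. Discussion

To improve on $2^{-b/2}$ for all ECCs, the bins must depend on the code. Let $\bar\delta$ be the average of $\frac12\|\omega_x-\omega_{x'}\|_1$ over pairs of distinct codewords.

**Proposition 1.** *Fix a regular preprocessor, seeded or not, with at least two messages and bins of $B\le2^b$ labels. For some assignment of the codewords to the labels, $\delta\ge\bar\delta\,2^{-(b+1)/2}$.*

*Proof.* Take a uniformly random assignment, and fix the seed and two messages. Pair the labels of their bins, and let $v_i$ be the difference of the two densities in pair $i$. Swapping within pairs preserves the law of the assignment, so we may insert independent random signs $s_i$. The Khintchine and Cauchy–Schwarz inequalities give

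$$\mathbb E\Big\|\sum_is_iv_i\Big\|_1\ge\frac1{\sqrt2}\,\mathbb E\int\Big(\sum_iv_i^2\Big)^{1/2}d\mu\ge\frac{2B\bar\delta}{\sqrt{2B}}.$$

Divide by $2B$ and average over the seed. ∎

The quantity $\bar\delta$ stays bounded away from zero on a DMC with distinct rows, and for codes of vanishing maximal error on an AWGN wiretap channel. There, no regular hash family can guarantee an exponent above $r/2$ for every ECC.

## IV. Achievable Semantically Secure Rates

### A. Semantic Leakage Bounds

**Theorem 1.** *On any channel, let $\mathcal C$ have at most $2^l$ words, where $l\ge1$, and let $\eta>0$. For every positive integer*

$$K\le\frac{|\mathcal C|\,2^{-J^\eta(\mathcal C)}}{c_1l}$$

*there is a regular seedless preprocessor with $K$ messages such that*

$$\delta\le2\eta\qquad\text{and}\qquad\max_{P_M}I(M\wedge Z^n)\le2(1+\log K)\,\eta .$$

*Proof.* See Appendix A. ∎

The next lemma estimates $J^\eta$. Hashing bounds split the channel into a part small in $L^1$ and a part bounded in $L^2$. We may also remove a part of low rank.

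**Lemma 2.** *Let $|\mathcal C|\le2^l$ and $\omega_x=\omega^{(0)}_x+\omega^{(1)}_x+\omega^{(2)}_x$ for $x\in\mathcal C$, with signed summands allowed. Suppose that the $\omega^{(0)}_x$ span at most $D$ dimensions, $\|\omega_x^{(1)}\|_1\le h$, and $\|\omega^{(2)}_x\|_Q\le g$. For every integer $j\ge1$ and $\zeta>0$,*

$$\log\mathcal N\big(\zeta+h+g/\sqrt j\big)\le jl+D\log\big(1+2(1+g+h)/\zeta\big).$$

*If $D=0$, one may take $\zeta=0$ and omit the last term.*

**Corollary 1.** *If $|\mathcal C|=2^l$ and $k=l-b$ is an integer in $[1,l]$, then for each $\epsilon\in[0,1)$ some regular seedless preprocessor with $2^k$ messages has*

$$\delta\le2\epsilon+c\,l\,2^{(I_2^\epsilon-b)/2}.$$

*Proofs.* See Appendix A. ∎

By Lemma 1, every rate that (1) yields with $\epsilon n\to0$ is therefore achieved here too.

### B. Optimality of the Bound

Define the **conversion cost** $\beta^\eta(\mathcal C)$ as the least $\beta$ such that every nonempty subcode $\mathcal C'\subset\mathcal C$ has a preprocessor with at least $|\mathcal C'|2^{-\beta}$ messages and leakage at most $\eta$. For a finite alphabet, $\beta^\eta(\mathcal X^n)$ is the least number of bits whose sacrifice suffices for every code of length $n$.

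**Theorem 2.** *On any channel, let $|\mathcal C|\le2^l$, $l\ge1$, $0<\eta\le1/2$, and $L=l+\log(1/\eta)$. Then*

$$J^{c_2l\eta}(\mathcal C)-4\log L-c_2\ \le\ \log d^{2\eta}(\mathcal C)\ \le\ \beta^\eta(\mathcal C)\ \le\ J^{\eta/2}(\mathcal C)+\log l+c_2 .$$

*The same inequalities hold if preprocessors may use a public seed.*

*Proof.* See Appendix B. ∎

### C. Semantically Secure Rates

**Corollary 2.** *Fix $\xi\ge0$ and $\theta>0$, and put $\eta=2^{-n\theta}$. Suppose that codebooks $\mathcal C_n$ of size $2^{O(n)}$ admit, for large $n$, decompositions as in Lemma 2 with*

$$D\le2^{n\xi},\qquad h\le\eta,\qquad g^2\le\eta^22^{n\xi}. \tag{2}$$

*Then $J^{3\eta}(\mathcal C_n)\le n\xi+O(\log n)$. If the $\mathcal C_n$ have rate $R$ and vanishing maximal error, every $0<R_s<R-\xi$ is achievable without a seed and with exponent at least $\theta$.*

*Proof.* Take $j=\lceil2^{n\xi}\rceil$ and $\zeta=\eta$ in Lemma 2, and apply Theorem 1. ∎

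## V. Applications I

### A. The exact worst-case rate loss on a DMC

Let Eve's channel be a stochastic matrix $E(z|x)$ on finite alphabets, with $|\mathcal X|\ge2$. For an input distribution $P$ and a strictly positive output distribution $Q$, let $\sigma_i(P,Q)$ be the singular values of the matrix $\big[\sqrt{P(x)}\,E(z|x)/\sqrt{Q(z)}\big]$. With $D_\alpha$ the Rényi divergence, define

$$\Lambda_p=\begin{cases}\displaystyle\max_P\inf_Q\ \log\sum_i\sigma_i(P,Q)^p,&0<p\le2,\\[2mm] \displaystyle\min_Q\max_x\ D_{p/(p-1)}\big(E(\cdot|x)\,\|\,Q\big),&p>2,\end{cases}$$

where the second minimum is over all output distributions. Put

$$\xi(\theta)=\inf_{p>0}\,(\Lambda_p+p\theta).$$

**Theorem 3.** *For every DMC $E$ and every $\theta>0$,*

$$\lim_{n\to\infty}\frac1n\,\beta^{2^{-n\theta}}(\mathcal X^n)=\xi(\theta).$$

*In particular:*

1. *Every ECC scheme of rate $R$ and vanishing maximal error converts to a seedless scheme of any rate $0<R_s<R-\xi(\theta)$, with $\delta\le2^{-n\theta}$ for large $n$.*
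2. *There are codebooks with rates tending to $\xi(\theta)$ on which every preprocessor with at least two messages has $\delta>2^{-n\theta}$.*

*Proof.* See Appendix C. ∎

The range $p\ge2$ gives the hashing exponent of [4]. As $\theta\downarrow0$, $\xi(\theta)$ tends to $C_E$, the loss found in [1]. The range $p<2$ changes the behavior at larger exponents. Taking $Q$ uniform and $p\downarrow0$ shows that $\xi(\theta)\le\log\operatorname{rank}E$ for all $\theta$. In contrast, when the rows of $E$ are distinct, Proposition 1 forces a loss of at least $2\theta$ on any regular hash family chosen without regard to the code.

The worst case in Theorem 3 is over all codebooks, each of which is an ECC when $T$ is noiseless. A particular ECC may cost less.

### B. The optimal exponent on AWGN wiretap channels

Let Bob and Eve have Gaussian noise of variances $\sigma_T^2$ and $\sigma_E^2$, and require $\|x\|^2\le nP$ for every transmitted word. Put $\gamma=P/\sigma_E^2$, so that $C_E=\frac12\log(1+\gamma)$, and define

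$$\Psi(r)=2^r\log\big(1+2^r/\gamma\big).$$

**Theorem 4.** *There are universal constants $c_3,c_4>0$ such that the following hold.*

1. *Let an ECC scheme have rate $R$ and vanishing maximal error, and let $0<R_s<R-C_E-1$. It converts to a seedless scheme of rate $R_s$ and exponent at least $c_3\Psi(R-R_s)$.*
2. *Every reliable wiretap scheme of rate $0<R_s<C_T$, with any stochastic encoder and any public seed, has $\limsup-\frac1n\log\delta\le c_4\Psi(C_T-R_s)$.*

*Proof.* See Appendix D. ∎

For $0<R_s<C_T-C_E-1$, the best exponent is thus $\Psi(C_T-R_s)$ within universal factors, and any capacity-achieving ECC attains this order. By Lemma 1, the same holds for the mutual information leakage in (1). We have not optimized the constants. For a concrete comparison, take $\gamma=1$ and $R-R_s=5$. Formula (5) in Appendix D, with $a=1$ and $\Delta=10.7$, gives an exponent above $10$, while (1) gives at most $2.5$.

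## VI. Applications II - Fading

For linear ECCs, exponential growth of the exponent is possible with an efficient preprocessor. Suppose Eve sees $H_i$ and $H_iX_i+U_i$, where the real gains $H_i$ are i.i.d. and independent of the input, and the $U_i$ are independent Gaussian noises of variance $\sigma_E^2$. The AWGN channel is the case $H=1$. Put

$$\Phi(u)=\mathbb E\exp\big(\tfrac12\gamma H^2\sinh^2u\big).$$

Let $q$ be prime. The ECC maps $m'\in\mathbb F_q^{l'}$ to $w=m'G+v\in\mathbb F_q^n$ and transmits

$$X_i=\sqrt P\cos(2\pi w_i/q).$$

Identify $\mathbb F_q^{l'}$ with the field of order $q^{l'}$. For a nonzero seed $s$, let $f_s(m')$ consist of the first $k'$ coordinates of $sm'$. This is the multiplicative hash underlying [1], [3]. Alice draws $m'$ uniformly from $f_s^{-1}(m)$, which takes polynomial time.

**Theorem 5.** *Let $r=\frac1n(l'-k')\log q$, and let $u>0$ satisfy $\Phi(u)<\infty$ and $u(2^r-4)\ge8$. For every $G$, all but a fraction $2^{-n}$ of the seeds give, for every $v$,*

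$$-\frac1n\log\delta\ \ge\ \frac{u(2^r-4)}8-\log\Phi(u).$$

*In particular:*

1. *On the AWGN channel with $r\ge C_E+6$, the right side can be made at least $\Psi(r)/1200$.*
2. *Under Rayleigh fading with $\mathbb EH^2=1$, it can be made equal to $\frac18(2^r-4)\operatorname{arsinh}(\gamma^{-1/2})-1$ whenever this is nonnegative.*

*Proof.* See Appendix E. ∎

**Remark.** On the AWGN channel the constellation costs a bounded amount of rate. As $q\to\infty$, its uniform distribution tends to the arcsine law, whose entropy power is $\pi P/(8e)$. By the entropy power inequality and lower semicontinuity, Bob's mutual information exceeds $C_T-1.4$ for large $q$. Polar codes over $\mathbb F_q$ [26], with a finely quantized output, achieve this rate. If $v$ is uniform and public, the error probability averaged over $v$ vanishes for each message. Since $\Psi(r+1.4)\le7\Psi(r)$, the order in Theorem 4 is attained with polynomial-time encoding and decoding whenever $0<R_s\le C_T-C_E-8$.

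## VII. Future Work

Three questions remain. The first is whether the bins of Theorem 1 can be sampled efficiently for useful nonlinear codes. The second is the exact constant in Theorem 4. The third is an exact counterpart of Theorem 3 for mutual information, where Lemma 1 leaves a factor of two in the exponent.

## VIII. Conclusion

The worst-case cost of converting an ECC into a semantically secure code is governed by the covering number of the eavesdropper's output distributions. Collision information gives one upper bound on this cost. That bound has the right limit on a DMC as the exponent tends to zero, but it can be far from the truth when very small leakage is required.

## Appendix A. Security and Rates: Proof of Theorem 1, Lemma 2 and Corollary 1

### Proof of Theorem 1

Take $c_1=12c_0$ and assume $K\ge2$. Write

$$N=|\mathcal C|,\qquad H=\log\mathcal N(\eta),\qquad B=\lceil2H\rceil+2,\qquad\kappa=\frac N{2B}.$$

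Then $B\le3\cdot2^{J^\eta}$. The hypothesis on $K$ gives $B\le N/2$ and

$$\frac1{2K}\ge\frac{c_0\log B}\kappa. \tag{3}$$

For nonempty $A\subset\mathcal C$, let $P_A=|A|^{-1}\sum_{x\in A}\omega_x$. By pigeonhole, there is a family $\mathcal A$ of at least $2^{-H}\binom NB$ sets of size $B$ whose densities $P_A$ lie in one cell of an optimal cover.

Let $\mathcal A(U)=\{A\setminus U:U\subset A\in\mathcal A\}$, and choose $U$ to maximize $\kappa^{|U|}|\mathcal A(U)|$. By maximality, $\mathcal A(U)$ is $\kappa$-spread. Comparing $U$ with the empty set gives

$$2^{-H}\binom NB\le\kappa^{|U|}\binom{N-|U|}{B-|U|}\le\Big(\frac{\kappa B}N\Big)^{|U|}\binom NB=2^{-|U|}\binom NB .$$

Hence $|U|\le H\le B/2$.

Put each codeword independently and uniformly into one of $2K$ classes. By (3) and Fact 1, each class contains a member of $\mathcal A(U)$ with probability at least $1/2$. For some outcome, at least $K$ classes do. We obtain disjoint sets $A_1,\dots,A_K$ of size $B-|U|$ with $A_m\cup U\in\mathcal A$, and use them as bins. The contribution of $U$ cancels in differences:

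$$P_{A_m}-P_{A_{m'}}=\frac B{B-|U|}\big(P_{A_m\cup U}-P_{A_{m'}\cup U}\big).$$

Thus $\delta\le2\eta$. Lemma 1 gives the mutual information bound. ∎

### Proof of Lemma 2

Let $X$ have any distribution on $\mathcal C$. The function $\mathbb E\omega^{(0)}_X$ lies in an $L^1$ ball of radius $1+g+h$ and dimension at most $D$. This ball has a $\zeta$-net of size at most $(1+2(1+g+h)/\zeta)^D$.

The mean of $j$ independent copies of $\omega_X^{(2)}$ has expected squared $Q$-distance at most $g^2/j$ from $\mathbb E\omega_X^{(2)}$. So one of at most $2^{jl}$ possible means is within $g/\sqrt j$ of it in $L^1$.

Consequently, $\mathbb E\omega_X$ is within $L^1$ distance $\zeta+h+g/\sqrt j$ of the sum of a net point and such a mean. The total variation diameter of an $L^1$ ball is at most its radius. ∎

### Proof of Corollary 1

Fix $\mathcal T$, and let $I$ be its value in the definition of $I_2^\epsilon$. Let $\omega_x^{(2)}$ be the restriction of $\omega_x$ to $\mathcal T$ and $\omega_x^{(1)}$ the remainder, so $D=0$ and $h=\epsilon$. With $Q$ proportional to $(\sum_x(\omega^{(2)}_x)^2)^{1/2}$, the average of $\|\omega_x^{(2)}\|_Q^2$ is $2^I$. Hence $g^2=2^{I+1}$ is valid on at least half the codebook.

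Let $j=\lfloor2^b/(4c_1l^2)\rfloor$. If $j\ge1$, then on that half Lemma 2 gives $2^{J^\eta}\le2jl$ for $\eta=\epsilon+g/\sqrt j$. Theorem 1 supplies $2^{l-b}$ messages with

$$\delta\le2\epsilon+8\sqrt{c_1}\,l\,2^{(I-b)/2}.$$

If $j=0$, this bound exceeds $1$, because $2^{I/2}\ge1-\epsilon$. There are finitely many regular preprocessors, so we may take the infimum over $\mathcal T$. ∎

## Appendix B. Optimality: Proof of Theorem 2

For the last inequality, apply Theorem 1 at $\eta/2$ to a subcode $\mathcal C'$. A single message is always possible, so we obtain at least $|\mathcal C'|2^{-J^{\eta/2}(\mathcal C)}/(2c_1l)$ messages.

For the middle inequality, two disjointly supported distributions on a $2\eta$-independent subcode have outputs at total variation distance at least $2\eta$. This holds for each value of a seed. Such a subcode carries only one message at leakage $\eta$.

For the first inequality, assume $N=|\mathcal C|\ge2$, write $d=d^{2\eta}(\mathcal C)$, and let

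$$\mathcal F=\Big\{\Big(\int f\omega_x\,d\mu\Big)_{x\in\mathcal C}:0\le f\le1\Big\}.$$

Suppose $\mathcal F$ $\eta$-shatters a set and $a$ is supported on it. Take tests $f,f'$ realizing the sign pattern of $a$ and its opposite. Then

$$\Big\|\sum_xa_x\omega_x\Big\|_1\ge\sum_xa_x\int(f-f')\omega_x\,d\mu\ge2\eta\|a\|_1 .$$

The set is therefore $2\eta$-independent and has at most $d$ elements. By Fact 2, $\mathcal F$ has a $4\eta$-net of size at most $2^{cdL^2}$.

Let $A$ be the unit ball of $\ell_1^N$, and let $B$ be the unit ball of the norm $\|\sum_xa_x\omega_x\|_1+\eta\|a\|_1$. Then

$$A^\circ=[-1,1]^N,\qquad B^\circ=\overline{2\mathcal F-\mathbf 1}+\eta A^\circ,$$

so $\log\operatorname{cov}(B^\circ,9\eta A^\circ)\le cdL^2$. Apply Fact 3 to $A$ and $9v\eta B$, where $v=O(l)$, to get

$$\log\operatorname{cov}(A,9v\eta B)\le cdL^4.$$

All probability vectors lie in $A$. Two in the same translate have outputs at total variation distance at most $9v\eta$. Hence $1+\log\mathcal N(9v\eta)\le cdL^4$, and taking logarithms finishes the proof. ∎

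## Appendix C. DMC: Proof of Theorem 3

In this appendix, constants may depend on $E$, $p$ and $\theta$.

### Step 1: Reduction to a conjugate function

The product of an $\eta$-independent code and an $\eta'$-independent code is $\eta\eta'$-independent, because

$$\sum_{z,z'}\Big|\sum_{x,x'}a_{xx'}\omega_x(z)\omega_{x'}(z')\Big|\ge\eta\sum_{x,z'}\Big|\sum_{x'}a_{xx'}\omega_{x'}(z')\Big|\ge\eta\eta'\|a\|_1 .$$

By Fekete's lemma, we can define

$$\vartheta(\theta)=\lim_n\frac1n\log d^{2^{-n\theta}}(\mathcal X^n)=\sup_n\frac1n\log d^{2^{-n\theta}}(\mathcal X^n).$$

The product property also makes $\vartheta$ midpoint concave. It is bounded and nondecreasing, hence concave and continuous on $(0,\infty)$.

For $\eta=2^{-n\theta}$, two applications of Theorem 2 give

$$\log d^{2\eta}\le\beta^\eta\le\log d^{\eta/(cn)}+O(\log n).$$

By continuity, both $\frac1n\beta^\eta$ and $\frac1n\log d^{2\eta}$ tend to $\vartheta(\theta)$. All assertions therefore follow from $\vartheta=\xi$.

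Put $\vartheta^*(p)=\sup_{\theta>0}(\vartheta(\theta)-p\theta)$. Concavity and monotonicity give $\vartheta(\theta)=\inf_{p>0}(\vartheta^*(p)+p\theta)$. It remains to prove $\vartheta^*(p)=\Lambda_p$.

### Step 2: The inequality $\vartheta^*(p)\le\Lambda_p$

Fix $\theta,\varepsilon>0$ and put $\eta=2^{-n\theta}$. We verify (2) on each type class with $\xi=\Lambda_p+p\theta+2\varepsilon$.

*Case $p\le2$.* For the type $P$, choose $Q$ with $\sum_i\sigma_i(P,Q)^p\le2^{\Lambda_p+\varepsilon}$. Consider the $n$-th tensor power of the corresponding matrix. Project $\omega_x/\sqrt{Q^n}$ onto the right singular vectors with singular values above $\eta$, and multiply by $\sqrt{Q^n}$. Call the result $\omega^{(0)}_x$ and the remainder $\omega_x^{(2)}$. Then

$$D\le\eta^{-p}2^{n(\Lambda_p+\varepsilon)},\qquad\mathbb E_{P^n}\|\omega_X^{(2)}\|_{Q^n}^2=\sum_{\sigma\le\eta}\sigma^2\le\eta^{2-p}2^{n(\Lambda_p+\varepsilon)},$$

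where the sum runs over the singular values of the tensor power. The projection commutes with coordinate permutations, so $\|\omega_x^{(2)}\|_{Q^n}$ is constant on the type class. That class has $P^n$-probability at least $(n+1)^{-|\mathcal X|}$. This proves (2) for large $n$.

*Case $p>2$.* Let $\alpha=p/(p-1)$, let $Q$ attain $\Lambda_p$, and put $\tau=2^{n\Lambda_p}\eta^{1-p}$. Let $\omega_x^{(1)}$ be the part of $\omega_x$ where $\omega_x>\tau Q^n$, and $\omega_x^{(2)}$ the rest. Since $\sum_z\omega_x^\alpha(Q^n)^{1-\alpha}\le2^{n(\alpha-1)\Lambda_p}$, we may take

$$h=\tau^{1-\alpha}2^{n(\alpha-1)\Lambda_p}=\eta,\qquad g^2=\tau\eta=\eta^22^{n(\Lambda_p+p\theta)}.$$

In both cases, Corollary 2 and Theorem 2 give $\log d^{12\eta}\le n\xi+O(\log n)$ on each type class. There are polynomially many classes, and subsets of independent codes are independent. So the same estimate holds on $\mathcal X^n$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $\vartheta(\theta)\le\Lambda_p+p\theta$.

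### Step 3: A criterion for $\vartheta^*(p)\ge\Lambda_p$

Let $\mathcal S=\{\sum_{x\in\mathcal X^n}a_x\omega_x:\|a\|_1\le1\}$. We will find an integer $D\le|\mathcal X|^n$ and $\sigma\in(0,1]$ such that

$$D\sigma^p\ge2^{n\Lambda_p-o(n)}, \tag{4}$$

and such that covering $\mathcal S$ by sets of $L^1$ diameter $\sigma/(c\sqrt n)$ takes at least $2^D$ sets.

To see that this suffices, write an element of $\mathcal S$ as $sP_1-s'P_2$, with output distributions $P_1,P_2$, $s,s'\ge0$ and $s+s'\le1$. Quantizing $s$ and $s'$ covers $\mathcal S$ by $(\mathcal N(\eta)\lceil1/\eta\rceil)^2$ sets of $L^1$ diameter at most $4\eta$. Take $\eta=\sigma/(4c\sqrt n)$. By (4), $\log(1/\eta)=O(n)$, and so $J^\eta\ge\log D-O(\log n)$.

Theorem 2 now gives $\log d^{\eta'}\ge\log D-O(\log n)$ for some $\eta'=\sigma n^{-O(1)}$. Write $\eta'=2^{-n\theta_n}$. The supremum formula for $\vartheta$ yields

$$\vartheta^*(p)\ge\vartheta(\theta_n)-p\theta_n\ge\frac1n\log(D\sigma^p)-o(1)\ge\Lambda_p-o(1).$$

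Below we twice use that a nonincreasing sequence $y_1,\dots,y_N\ge0$ has an index $D$ with $Dy_D\ge\sum_iy_i/(1+\ln N)$.

### Step 4: The criterion for $p\le2$

Let $P$ attain $\Lambda_p$, put $A=[\sqrt{P(x)}E(z|x)]$, and let $\rho=p/(p+2)$. For positive semidefinite matrices $C$ indexed by $\mathcal Z$, define

$$F(C)=\big(\operatorname{tr}(ACA^{\mathsf T})^\rho\big)^{1/\rho}.$$

This function is homogeneous of degree one. It is concave by Minkowski's trace inequality, since $\rho<1$. Let $C_*$ maximize it subject to $C_{zz}\le1$ for all $z$.

Lagrange duality gives $y_z\ge0$ such that $F(C)-\sum_zy_z(C_{zz}-1)\le F(C_*)$ for all $C\succeq0$. Taking $C=0$ and using homogeneity, we get

$$\sum_zy_z\le F(C_*),\qquad F(C)\le\sum_zy_zC_{zz}.$$

Thus, for each $\varepsilon>0$, some strictly positive distribution $Q$, viewed as a diagonal matrix, satisfies $F(C)\le(F(C_*)+\varepsilon)\operatorname{tr}(QC)$ for all $C\succeq0$.

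Put $B=AQ^{-1/2}$ and $S=\sum_i\sigma_i(P,Q)^p\ge2^{\Lambda_p}$. The choice $C=Q^{-1/2}(B^{\mathsf T}B)^{p/2}Q^{-1/2}$ has $\operatorname{tr}(QC)=S$ and $F(C)=S^{1+2/p}$. It follows that

$$F(C_*)\ge2^{2\Lambda_p/p}.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $(AC_*A^{\mathsf T})^{\otimes n}$. They sum to at most $1$, since the entries of $C_*$ are at most $1$. Choose $D$ with $D\lambda_D^\rho\ge F(C_*)^{n\rho}/O(n)$, and put $\sigma=\sqrt{D\lambda_D}\le1$. Since $D\sigma^p=(D\lambda_D^\rho)^{1+p/2}$ and $\rho(1+p/2)=p/2$, inequality (4) holds.

For the covering bound, write $C_*^{\otimes n}$ as the Gram matrix of vectors $u_z$, $z\in\mathcal Z^n$, of norm at most $1$. Put $v_x=\sum_z\omega_x(z)u_z$. The nonzero eigenvalues of $\mathbb E_{P^n}v_Xv_X^{\mathsf T}$ are the nonzero $\lambda_i$. Project all these vectors onto its first $D$ eigenvectors, keeping the same names.

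For independent $X_1,\dots,X_D\sim P^n$, the Cauchy–Binet formula gives

$$\mathbb E\det(v_{X_1},\dots,v_{X_D})^2=D!\,\lambda_1\cdots\lambda_D\ge D!\,\lambda_D^D .$$

The image of $\mathcal S$ under $f\mapsto\sum_zf(z)u_z$ therefore contains a cross-polytope of volume at least

$$2^D\sqrt{\lambda_D^D/D!}\ \ge\ (2\sigma/D)^D .$$

The image of the $L^1$ unit ball is the convex hull of the $2|\mathcal Z|^n$ vectors $\pm u_z$. Its mean width is $O(\sqrt{n/D})$, by the usual bound on a maximum of Gaussian variables. By Urysohn's inequality, its volume is at most $(c\sqrt n/D)^D$. A set of $L^1$ diameter $\sigma/(c\sqrt n)$ consequently maps into a set of volume at most $(\sigma/D)^D$. At least $2^D$ such sets are needed.

### Step 5: The criterion for $p>2$

The variational formula for Rényi capacity [24] states that

$$\Lambda_p=\max_{P,V}\big(I(P,V)-pD(V\|E|P)\big),$$

where $V$ ranges over channels. Take a maximizing pair. Choose codes for $V$ with $N=2^{nI(P,V)-o(n)}$ words, vanishing maximal error, and compositions tending to $P$ within its support. By data processing for divergence, each word is decoded correctly over $E^n$ with probability at least $2^{-nD(V\|E|P)-o(n)}$.

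Let $M$ be the $N\times N$ stochastic matrix from transmitted to decoded words over $E^n$. Its eigenvalues, ordered by decreasing modulus, satisfy

$$\sum_i|\lambda_i|^p\ge N(\operatorname{tr}M/N)^p\ge2^{n\Lambda_p-o(n)}.$$

So (4) holds for some $D$ with $\sigma=|\lambda_D|$. Enlarge $D$ to include all eigenvalues of modulus at least $\sigma$.

Let $\mathcal B$ be the $\ell_1$ unit ball of the corresponding real $D$-dimensional invariant subspace of row vectors. Then $\mathcal BM$ has volume at least $\sigma^D\operatorname{vol}\mathcal B$, so covering it by sets of diameter $\sigma/2$ takes at least $2^D$ sets. The decoder is an $L^1$ contraction that maps $\mathcal S$ onto a set containing $\mathcal BM$. The same lower bound therefore holds for $\mathcal S$. ∎

## Appendix D. AWGN: Proof of Theorem 4

Scale so that $\sigma_E=1$. Inputs then lie in the ball of radius $\rho=\sqrt{n\gamma}$. Let $\varphi_v$ be the centered Gaussian density of covariance $vI_n$, and let $\mathrm{He}$ denote the probabilists' Hermite polynomials.

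### Achievability

For $0<a\le\gamma$, cover the input ball by at most $A^n$ balls of radius $\sqrt{na}$, where $A=1$ if $a=\gamma$ and $A=3\sqrt{\gamma/a}$ otherwise. Assign each codeword to a ball containing it. For $x=x_0+y$, with $x_0$ the center of that ball,

$$\omega_x(z)=\varphi_1(z-x_0)\sum_{\nu\in\mathbb N^n}\frac{y^\nu}{\nu!}\mathrm{He}_\nu(z-x_0).$$

Fix $\Delta>ea$. Let $\omega_x^{(0)}$ consist of the terms of degree at most $\Delta n$, and let $\omega^{(1)}_x$ be the rest. Orthogonality gives

$$\|\omega_x^{(1)}\|_1^2\le\sum_{i>\Delta n}\frac{(na)^i}{i!}\le\Big(\frac{ea}\Delta\Big)^{\Delta n}.$$

The $\omega_x^{(0)}$ span at most $(AG(\Delta))^n$ dimensions, where $G(\Delta)=(1+\Delta)^{1+\Delta}/\Delta^\Delta\le e(1+\Delta)$. With $t=2^\xi$, condition (2) therefore holds for

$$\theta=\frac\Delta2\log\frac\Delta{ea},\qquad\text{provided that }AG(\Delta)\le t. \tag{5}$$

Choose $\xi\in[C_E+1,R-R_s)$ with $\Psi(\xi)\ge\Psi(R-R_s)/2$. Then $t\ge2\sqrt{1+\gamma}$. We will use $\Psi(\xi)\le(t^2/\gamma)\log e$. There are four cases.

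1. *$t\ge\max(9,131\gamma)$.* Take $a=\gamma$ and $\Delta=t/4$. Then $G(\Delta)\le t$ and $\theta=\frac t8\log\frac t{4e\gamma}\ge\Psi(\xi)/16$.
2. *$47\sqrt\gamma\le t<131\gamma$.* Take $a=t^2/(131^2\gamma)$ and $\Delta=8a\ge1$. Then $AG(\Delta)\le48e\sqrt{\gamma a}\le t$ and $\theta\ge6a\ge c\Psi(\xi)$.
3. *$t<9$ and $\gamma\le10^{-3}$.* Take $a=\gamma$ and $\Delta=1/4$. Then $G(\Delta)<2$ and $\theta=\frac18\log\frac1{4e\gamma}\ge\Psi(\xi)/216$.
4. *All remaining values.* Here $t^2/\gamma\le81000$, so a constant exponent suffices. Take $\omega_x^{(2)}=\omega_x$ and $Q=\varphi_{1+\gamma}$. A Gaussian integral gives

$$\|\omega_x\|_Q^2=\Big(\frac{1+\gamma}{\sqrt{1+2\gamma}}\Big)^ne^{\|x\|^2/(1+2\gamma)}\le2^{nC_E}e^{n/4}\le2^{n(\xi-1/2)}.$$

The first inequality uses $\frac12\ln(1-y)+y\le\frac14$ for $y=\gamma/(1+2\gamma)$. Thus (2) holds in the fourth case with $\theta=1/4$. Corollary 2 completes the proof of part 1.

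### Converse

Put $t=2^{C_T-R_s}>1$, $\Psi=\Psi(C_T-R_s)$ and $v=\gamma/t^2$. Introduce a receiver $Y'$ with noise variance $v$, and let $M$ be uniform. All mutual informations below are conditioned on the seed.

If $Y'$ is noisier than Bob's output $Y$, realize it as a degraded version of $Y$. The Gaussian wiretap converse [25] gives

$$I(M\wedge Y)-I(M\wedge Y')\le I(X\wedge Y|Y')\le n\big(C_T-\tfrac12\log(1+t^2)\big).$$

The coefficient of $n$ is less than $R_s$, so Fano's inequality yields $I(M\wedge Y')=\Omega(n)$. If $Y'$ is not noisier than $Y$, this follows from Fano's inequality and data processing. By Lemma 1, some two messages have outputs at $Y'$ whose seed-averaged distance is bounded away from zero.

It now suffices to prove the following. If $\nu$ is a difference of two probability measures on the input ball and $\|\nu*\varphi_1\|_1=2\delta_0$, then, uniformly in $\nu$,

$$\|\nu*\varphi_v\|_1\le o(1)+2^{1+cn\Psi}\sqrt{\delta_0}. \tag{6}$$

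Indeed, averaging (6) over the seed and using Jensen's inequality gives $\delta\ge2^{-2cn\Psi-O(1)}$.

Obtain a real function $g$ from $\sqrt{\varphi_v}$ by restricting its Fourier transform to $\|w\|^2\le n/(2v)$. The normalized squared transform of $\sqrt{\varphi_v}$ is Gaussian with covariance $I_n/(4v)$, so $\|g-\sqrt{\varphi_v}\|_2=o(1)$. Hence $\kappa=g^2$ satisfies

$$\|\kappa\|_1\le1,\qquad\|\kappa-\varphi_v\|_1=o(1),\qquad\hat\kappa(w)=0\ \text{ for }\|w\|>\tau:=\sqrt{2n/v}.$$

*Case $t\le\gamma$.* The function $\kappa$ is entire. Define $\psi(x)=\mathbb E\,\kappa(x+\mathrm iU)$ with $U\sim\varphi_1$. Then $\hat\psi(w)=\hat\kappa(w)e^{\|w\|^2/2}$, so $\kappa=\psi*\varphi_1$. By Plancherel,

$$\|\psi\|_1\le\mathbb E\|g(\cdot+\mathrm iU)\|_2^2=(2\pi)^{-n}\int|\hat g(w)|^2e^{2\|w\|^2}dw\le e^{n/v}.$$

Thus $\|\nu*\kappa\|_1\le2\delta_0e^{nt^2/\gamma}$. Since $t^2/\gamma\le\Psi$ in this case, (6) follows.

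*Case $t>\gamma$.* Here $\Psi\ge t$. Outside the ball of radius $\rho'=\rho+\sqrt{2nv}$, the function $|\nu*\varphi_v|$ has mass $o(1)$. Inside it, replace $\varphi_v$ by $\kappa$ and use Fourier inversion. A ball of radius $s$ has volume at most $(2\pi es^2/n)^{n/2}$, and $e\rho'\tau/n=e(\sqrt2\,t+2)\le10t$. Therefore

$$\|\nu*\varphi_v\|_1\le o(1)+(10t)^n\max_{\|w\|\le\tau}|\hat\nu(w)|. \tag{7}$$

For a unit vector $u$, the moments of $\nu$ satisfy

$$m_j:=\int\langle u,x\rangle^j\,d\nu=\int\mathrm{He}_j(\langle u,z\rangle)\,(\nu*\varphi_1)(z)\,dz .$$

Let $U,U'$ now be independent standard Gaussian scalars. The identity $\mathrm{He}_j(y)=\mathbb E(y+\mathrm iU')^j$ and the moment $\mathbb E|U+\mathrm iU'|^{2j}=2^jj!$ give

$$\mathbb E\,\mathrm{He}_j(y+U)^2\le(\rho+\sqrt{2j})^{2j}\qquad(|y|\le\rho).$$

By Cauchy–Schwarz, $|m_j|\le2\sqrt{\delta_0}\,(\rho+\sqrt{2j})^j$.

Expand $\hat\nu(w)$ in its Taylor series through degree $d-1$, where $d=\lceil12nt\rceil$. As $\tau\rho=\sqrt2\,nt$, the remainder for $\|w\|\le\tau$ is at most $2(e\tau\rho/d)^d\le2e^{-12nt}$. Its contribution to (7) is $o(1)$.

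With $s=\tau(\rho+\sqrt{2d})$, the other terms total at most

$$2\sqrt{\delta_0}\sum_{j<d}\frac{s^j}{j!}\le2\sqrt{\delta_0}\,\big(e(1+s/d)\big)^d\le2\sqrt{\delta_0}\,\Big(e\big(2+\sqrt{t/\gamma}\big)\Big)^d .$$

Both the last factor and $(10t)^n$ are at most $2^{cn\Psi}$. Substitution in (7) proves (6). ∎

## Appendix E. Fading: Proof of Theorem 5

Scale so that $\sigma_E=1$. With respect to the law of $H$ times Lebesgue measure, expand the one-letter density as

$$\varphi_1(z-h\sqrt\gamma\cos\phi)=\sum_{j\in\mathbb Z}\nu_j(h,z)\,e^{\mathrm ij\phi}.$$

For complex $y$, $\int|\varphi_1(z-y)|\,dz=e^{(\operatorname{Im}y)^2/2}$. Shifting the contour in the integral for $\nu_j$ by $\mp\mathrm iu$ therefore gives

$$\|\nu_j\|_1\le\Phi(u)\,e^{-|j|u}.$$

The output density for a codeword $w$ is $\sum_{\mathbf j\in\mathbb Z^n}e^{2\pi\mathrm i\langle\mathbf j,w\rangle/q}\,\nu_{\mathbf j}$, where $\nu_{\mathbf j}=\bigotimes_i\nu_{j_i}$. This series converges absolutely in $L^1$.

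Let $\lambda_{\mathbf j}(m')=\langle\mathbf j,m'G\rangle\bmod q$, and average the series over a bin. If $\lambda_{\mathbf j}=0$, the term is the same for all messages. If $\lambda_{\mathbf j}$ does not vanish on $\ker f_s$, the term averages to zero. So for every $v$,

$$\delta\le\Sigma_s:=\sum_{\mathbf j:\ \lambda_{\mathbf j}\ne0,\ \lambda_{\mathbf j}(\ker f_s)=0}\|\nu_{\mathbf j}\|_1 .$$

Put $t=2^r$. For $\lambda_{\mathbf j}\ne0$ and a uniform seed, $\lambda_{\mathbf j}(s^{-1}\,\cdot)$ is a uniform nonzero functional. The index $\mathbf j$ thus occurs in the sum with probability $(q^{k'}-1)/(q^{l'}-1)\le t^{-n}$. With $p=8/(u(t-4))\le1$,

$$\mathbb E\,\Sigma_s^p\le t^{-n}\Big(\sum_{j\in\mathbb Z}\|\nu_j\|_1^p\Big)^n\le t^{-n}\Phi(u)^{pn}\Big(1+\frac2{pu}\Big)^n=4^{-n}\Phi(u)^{pn}.$$

By Markov's inequality, $\Sigma_s\le2^{-n/p}\Phi(u)^n$ outside a fraction $2^{-n}$ of the seeds. This is the general bound.

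For part 1, we have $t\ge64\sqrt{1+\gamma}$. Take $u=\frac12\ln(1+t/(12\gamma))$. Considering $t\ge12\gamma$ and $t<12\gamma$ separately shows that $ut\ge16$, so $u(t-4)\ge ut/2\ge8$. The inequality $\sinh^2u\le\frac u2(e^{2u}-1)$ gives $\log\Phi(u)\le ut/32$. The bound is then at least

$$\frac{ut}{32}\ge\frac t{768}\ln(1+t/\gamma)\ge\frac{\Psi(r)}{1200}.$$

For part 2, $\Phi(u)=(1-\frac12\gamma\sinh^2u)^{-1}$, which equals $2$ when $\sinh u=\gamma^{-1/2}$. ∎
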